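# Finite Sample Bounds for Spectral Regularization: a Scalar Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the finite sample bound of De Vito, Rosasco and Verri for learning algorithms defined by a Lipschitz spectral filter. The eigenfunctions of the integral operator, once sampled, are approximate eigenvectors of the kernel matrix, so each algorithm is close to an orthogonal series estimator. Parseval's identity then reduces the sample error to averages of bounded real random variables, for which Hoeffding's lemma suffices. The argument uses neither the reproducing kernel Hilbert space, nor a perturbation theorem for operators, nor a vector valued concentration inequality. It covers the same filters, smoothness levels, sample sizes and confidence levels as the original theorem. We also correct one exponent in the original constant and show that the correction is necessary.

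## 1. Introduction

A spectral algorithm replaces the inverse of the kernel matrix by a bounded function of that matrix, called a filter. The main result of De Vito et al. (2006), their Theorem 2, is a single high probability bound on the expected error, valid for all filters satisfying four simple conditions.

Its proof has three ingredients. First, the problem is transferred to a reproducing kernel Hilbert space (RKHS) through inclusion, sampling and covariance operators and their polar decompositions. Second, a theorem of Birman and Solomyak (2003) turns the Lipschitz condition on the filter into an inequality between functions of operators. Third, the empirical operators are controlled by the concentration inequality of Pinelis and Sakhanenko (1985) for Hilbert space valued variables. The second ingredient is quoted for the uniform norm, where it fails for general Lipschitz functions (Kato, 1973). It does hold for the Hilbert-Schmidt norm, which is enough to repair the argument.

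In this paper we prove the theorem directly from the formula defining the estimator, by computing its Fourier coefficients. No transfer to the RKHS is needed. The Lipschitz condition serves only to compare a symmetric matrix with a real number. The only probabilistic inequalities are those of Hoeffding, Jensen and Markov for real random variables. The whole estimate of the sample error rests on two short lemmas, both proved in full, and it applies equally to indefinite kernels.

Later analyses of general filters, such as Bauer et al. (2007), Lo Gerfo et al. (2008), Blanchard and Mücke (2018) and Lin et al. (2020), keep the covariance operators and their concentration. With further operator inequalities, this line of work removes the Lipschitz condition and reaches faster rates, which we do not pursue. Mourtada and Rosasco (2022) avoid operator concentration, but their elementary argument is specific to ridge regression with a well specified model and gives a bound in expectation. The simplest earlier route to the full theorem that we know is the original one, combined with an elementary proof of the Hilbert-Schmidt inequality (Kittaneh, 1985; see also the proof credited to A. Maurer in De Vito et al., 2014). That route still needs the first and third ingredients above.

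Several devices used below are known. Koltchinskii and Giné (2000) compare kernel matrices with integral operators by sampling eigenfunctions. Inequality (12), which bounds the action of a filter on an approximate eigenvector, is the step underlying the Hilbert-Schmidt inequality. Levie et al. (2021) apply it to sampled eigenfunctions in their study of graph filters, and theirs is the closest precedent for our Lemma 6. The Gaussian integration in Lemma 5 is standard (Wainwright, 2019, Chapter 2). The error decomposition and the treatment of the approximation error follow De Vito et al. (2006) and Engl et al. (1996). Our contribution is the reduction of the sample error to the scalar averages (10) and (11), and the resulting proof.

The paper is organized as follows. Section 2 fixes the setting and Section 3 states the results. Section 4 introduces the series estimator on which the argument is based. Section 5 contains the proofs, and Section 6 some closing comments.

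## 2. Learning with a Bounded Kernel

Let $X\subset\mathbb R^d$ be closed and let $\rho$ be a Borel probability measure on $Z=X\times[-M,M]$, with marginal $\rho_X$ on $X$. The training set $\mathbf z$ consists of $n$ independent examples $z_i=(x_i,y_i)$ with law $\rho$, and $\mathbf y=(y_1,\dots,y_n)$. We write $\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$ for the scalar product and norm of $L^2(X,\rho_X)$. The expected error $\mathcal E(f)=\int_Z(y-f(x))^2d\rho$ and the regression function $f_\rho(x)=\int y\,d\rho(y|x)$ satisfy

$$\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2. \tag{1}$$

On $\mathbb R^n$ we use the scalar product $\langle \mathbf v,\mathbf w\rangle_n=\frac1n\sum_iv_iw_i$ and its norm, so that $\|\mathbf y\|_n\le M$.

Let $K:X\times X\to\mathbb R$ be a measurable, symmetric, positive semidefinite kernel with $K(x,x)\le\kappa^2$, and hence $|K|\le\kappa^2$. It defines the normalized kernel matrix and the integral operator

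$$A=\frac1n\big(K(x_i,x_k)\big)_{i,k=1}^n,\qquad (L_Kf)(x)=\int_XK(x,t)f(t)\,d\rho_X(t).$$

Both are self-adjoint with spectrum in $[0,\kappa^2]$, and $L_K$ is compact. By the spectral theorem, $L^2(X,\rho_X)$ has a finite or countable orthonormal basis $(u_j)$ with $L_Ku_j=\sigma_ju_j$. For $r,R>0$, regularity of $f_\rho$ is expressed by membership in

$$\Omega_{r,R}=\{L_K^rv:\ \|v\|_\rho\le R\}.$$

## 3. Spectral Algorithms and the Main Result

The class of filters is that of De Vito et al. (2006).

**Definition 1 (Regularization)** *A regularization with qualification $\overline\nu>0$ is a family of functions $g_\lambda:[0,\kappa^2]\to\mathbb R$, $0<\lambda\le\kappa^2$, such that for $0<\sigma\le\kappa^2$*

$$|\sigma g_\lambda(\sigma)|\le D,\qquad |g_\lambda(\sigma)|\le \frac B\lambda, \tag{2}$$

$$|1-\sigma g_\lambda(\sigma)|\,\sigma^\nu\le\gamma_\nu\lambda^\nu\qquad(0<\nu\le\overline\nu), \tag{3}$$

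*and for $\sigma,\sigma'\in[0,\kappa^2]$*

$$|g_\lambda(\sigma)-g_\lambda(\sigma')|\le\frac{L}{\lambda^\mu}|\sigma-\sigma'|. \tag{4}$$

*The positive constants $D,B,\gamma_\nu,L,\mu$ do not depend on $\lambda$.*

For instance, the Tikhonov filter $1/(\sigma+\lambda)$ has $\overline\nu=D=B=\gamma_\nu=L=1$ and $\mu=2$. Each regularization defines the estimators

$$f_{\mathbf z}^\lambda=\sum_{i=1}^n\alpha_iK(x_i,\cdot),\qquad \alpha=\frac1n\,g_\lambda(A)\mathbf y. \tag{5}$$

Whenever we write $f^\lambda_{\mathbf z}$ it is understood that $\lambda\le\kappa^2$, so that $g_\lambda$ is defined.

### 3.1 Finite Sample Bounds and Consistency

**Theorem 2 (Finite Sample Bounds)** *Let $g_\lambda$ be a regularization and let $f_\rho\in\Omega_{r,R}$ with $0<r\le\overline\nu$. Set*

$$\beta=\max\{1,2\mu\},\qquad\lambda_n=n^{-\frac1{2r+\beta}},\qquad C=\kappa M\Big(4\sqrt{DB}+\tfrac52\kappa^3L\Big).$$

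*Then for every $0<\eta\le1$, with probability at least $1-\eta$,*

$$\mathcal E(f_{\mathbf z}^{\lambda_n})-\mathcal E(f_\rho)\le\log\frac4\eta\,\big(2C^2+2\gamma_r^2R^2\big)\,n^{-\frac{2r}{2r+\beta}}. \tag{6}$$

The proof is in Section 5. Solving (6) for $\eta$ gives consistency, uniformly over the class.

**Corollary 3 (Consistency)** *In the setting of Theorem 2, for every $\tau>0$,*

$$\sup_{\rho:\,f_\rho\in\Omega_{r,R}}\mathrm P\Big[\mathcal E(f_{\mathbf z}^{\lambda_n})-\mathcal E(f_\rho)>\tau n^{-\frac{2r}{2r+\beta}}\Big]\le4\exp\Big(-\frac{\tau}{2C^2+2\gamma_r^2R^2}\Big).$$

### 3.2 Comparison with the Original Constant

Let

$$C(p)=4\sqrt2\,\kappa M\big(\sqrt{DB}+\kappa^pL\big).$$

De Vito et al. (2006) state (6) with $C(5/2)$ in place of $C$. The exponent $5/2$ appears to be a slip, since inserting their estimate (30) into their inequality (35) produces $\kappa^3$.

Our constant satisfies $C\le C(3)$ for every $\kappa$. It also satisfies $C\le C(5/2)$ whenever $\kappa\le5$, because $\frac52\sqrt5<4\sqrt2$. Thus Theorem 2 implies the statement exactly as printed for $\kappa\le5$, and the statement with exponent $3$ for all $\kappa$. The printed statement cannot hold for all $\kappa$.

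**Proposition 4 (Necessity of the Exponent)** *For every $p<3$, Theorem 2 becomes false if $C$ is replaced by $C(p)$. This is so even for kernels whose RKHS is dense in $L^2(X,\rho_X)$.*

The counterexample is given in Section 5.3 and plays no part in the proof of Theorem 2.

## 4. Spectral Algorithms, an Orthogonal Series Perspective

If $\rho$ were known, the filter would return

$$f^\lambda=\sum_jg_\lambda(\sigma_j)\,\sigma_j\langle f_\rho,u_j\rangle_\rho\,u_j.$$

The numbers $\sigma_j\langle f_\rho,u_j\rangle_\rho$ are expectations. Indeed, define $\phi_j(x)=\int_XK(x,t)u_j(t)\,d\rho_X(t)$ for every $x\in X$. Since $\phi_j=\sigma_ju_j$ almost everywhere,

$$\int_Zy\,\phi_j(x)\,d\rho=\sigma_j\langle f_\rho,u_j\rangle_\rho,\qquad\int_XK(s,x)\phi_j(x)\,d\rho_X(x)=\sigma_j\phi_j(s)\quad\text{for all }s\in X. \tag{7}$$

Let $\mathbf v_j=(\phi_j(x_1),\dots,\phi_j(x_n))$. Replacing the first integral in (7) by its sample mean gives the series estimator

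$$\tilde f^\lambda_{\mathbf z}=\sum_j\langle\mathbf y,\,g_\lambda(\sigma_j)\mathbf v_j\rangle_n\,u_j. \tag{8}$$

The series converges in $L^2(X,\rho_X)$, because $g_\lambda$ is bounded and the $\langle\mathbf y,\mathbf v_j\rangle_n$ are the Fourier coefficients of $\frac1n\sum_iy_iK(x_i,\cdot)$. On the other hand, by (5) and the symmetry of $g_\lambda(A)$, the actual estimator has coefficients

$$\langle f_{\mathbf z}^\lambda,u_j\rangle_\rho=\sum_i\alpha_i\phi_j(x_i)=\langle\mathbf y,\,g_\lambda(A)\mathbf v_j\rangle_n. \tag{9}$$

The only difference between (8) and (9) is that the matrix $A$ takes the place of the number $\sigma_j$. It is therefore enough to control the residuals $A\mathbf v_j-\sigma_j\mathbf v_j$, which are the sampling errors of the second integral in (7), together with the sampling errors of the first.

## 5. Error Estimates and Proofs

We first introduce two scalar measures of the effect of sampling. We then bound the sample error $\|f_{\mathbf z}^\lambda-f^\lambda\|_\rho$ in terms of them and add the approximation error.

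### 5.1 Two Empirical Averages

For $t\in X$ and $1\le k\le n$ let

$$U(t)=\frac1n\sum_{i=1}^ny_iK(x_i,t)-\int_ZyK(x,t)\,d\rho(x,y), \tag{10}$$

$$V_k(t)=\frac1n\sum_{i=1}^nK(x_k,x_i)K(x_i,t)-\int_XK(x_k,x)K(x,t)\,d\rho_X(x), \tag{11}$$

and set

$$\delta_1=\frac{\|U\|_\rho}{\kappa^2M},\qquad\delta_2=\frac1{\kappa^4}\Big(\frac1n\sum_{k=1}^n\|V_k\|_\rho^2\Big)^{1/2}.$$

We use Hoeffding's lemma (Hoeffding, 1963) in the following form: a centered real random variable $w$ with values in an interval of length $2$ satisfies $\mathbb Ee^{sw}\le e^{s^2/2}$ for all $s\in\mathbb R$.

**Lemma 5** *We have $\mathbb Ee^{n\delta_1^2/4}\le4$ and $\mathbb Ee^{n\delta_2^2/4}\le4$.*

**Proof** Fix $t$ and $k$. Both $U(t)/(\kappa^2M)$ and $V_k(t)/\kappa^4$ have the form

$$\Delta=\frac1n\sum_{i=1}^nw_i,\qquad w_i=\xi(z_k,z_i)-\int_Z\xi(z_k,z)\,d\rho(z),\qquad|\xi|\le1.$$

Let $W=(n-1)^{-1/2}\sum_{i\ne k}w_i$, with $W=0$ if $n=1$. By the Cauchy-Schwarz inequality,

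$$n\Delta^2=\frac1n\big(w_k+\sqrt{n-1}\,W\big)^2\le w_k^2+W^2\le4+W^2.$$

Given $z_k$, the $w_i$ with $i\ne k$ are independent, centered and confined to an interval of length $2$. Hence $\mathbb Ee^{sW}\le e^{s^2/2}$ for all $s$. If $N$ is an independent standard Gaussian variable, integrating in the two possible orders gives

$$\mathbb Ee^{W^2/4}=\mathbb Ee^{NW/\sqrt2}\le\mathbb Ee^{N^2/4}=\sqrt2.$$

Thus $\mathbb Ee^{n\Delta^2/4}\le e\sqrt2<4$. Each of $\delta_1^2$ and $\delta_2^2$ is the average of such $\Delta^2$ over $t\sim\rho_X$ and uniform $k$. Jensen's inequality and Fubini's theorem conclude the proof. ■

### 5.2 Sample Error and Proof of the Main Result

The next estimate is deterministic.

**Lemma 6** *Let $G=\sup_{[0,\kappa^2]}|g_\lambda|$ and $\ell=L/\lambda^\mu$. For every training set,*

$$\|f_{\mathbf z}^\lambda-f^\lambda\|_\rho\le\kappa^2MG\,\delta_1+\kappa^4M\ell\,\delta_2.$$

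**Proof** Integrating (10) and (11) against $u_j$, and using Fubini's theorem and (7), we get

$$\langle U,u_j\rangle_\rho=\langle\mathbf y,\mathbf v_j\rangle_n-\sigma_j\langle f_\rho,u_j\rangle_\rho,\qquad\langle V_k,u_j\rangle_\rho=(A\mathbf v_j-\sigma_j\mathbf v_j)_k.$$

By the first identity, $\tilde f_{\mathbf z}^\lambda-f^\lambda$ has coefficients $g_\lambda(\sigma_j)\langle U,u_j\rangle_\rho$. Its norm is therefore at most $G\|U\|_\rho=\kappa^2MG\delta_1$.

Next, (4) gives

$$\|g_\lambda(A)\mathbf v_j-g_\lambda(\sigma_j)\mathbf v_j\|_n\le\ell\,\|A\mathbf v_j-\sigma_j\mathbf v_j\|_n, \tag{12}$$

since in an orthonormal eigenbasis of $A$ the inequality holds coordinate by coordinate. From (8), (9), (12) and $\|\mathbf y\|_n\le M$, followed by the second identity and Parseval's identity,

$$\|f_{\mathbf z}^\lambda-\tilde f_{\mathbf z}^\lambda\|_\rho^2\le M^2\ell^2\sum_j\|A\mathbf v_j-\sigma_j\mathbf v_j\|_n^2=\frac{M^2\ell^2}n\sum_{k=1}^n\sum_j\langle V_k,u_j\rangle_\rho^2=(\kappa^4M\ell\,\delta_2)^2.$$

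The triangle inequality gives the claim. ■

**Theorem 7 (Sample Error)** *Let $C$ and $\beta$ be as in Theorem 2 and let $0<\eta\le1$. With probability at least $1-\eta$, simultaneously for all $0<\lambda\le\min\{1,\kappa^2\}$,*

$$\|f_{\mathbf z}^\lambda-f^\lambda\|_\rho^2\le\frac{C^2}{n\lambda^\beta}\log\frac4\eta.$$

**Proof** By (2) we have $\sigma g_\lambda(\sigma)^2\le DB/\lambda$, so $|g_\lambda|\le\frac2\kappa\sqrt{DB/\lambda}$ on $[\kappa^2/4,\kappa^2]$. Every other point of $[0,\kappa^2]$ is within $\kappa^2/4$ of this interval, so (4) yields

$$G\le\frac2\kappa\sqrt{\frac{DB}\lambda}+\frac{\kappa^2L}{4\lambda^\mu}.$$

For $\lambda\le1$, both $\lambda^{-1/2}$ and $\lambda^{-\mu}$ are at most $\lambda^{-\beta/2}$. Lemma 6 then gives

$$\|f_{\mathbf z}^\lambda-f^\lambda\|_\rho\le\frac{c_1\delta_1+c_2\delta_2}{\lambda^{\beta/2}},\qquad c_1=\kappa M\Big(2\sqrt{DB}+\tfrac14\kappa^3L\Big),\quad c_2=\kappa^4ML.$$

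Since $c_1+c_2=C/2$, the numerator equals $C\delta/2$, where $\delta$ is a fixed convex combination of $\delta_1$ and $\delta_2$. Lemma 5 and the convexity of $s\mapsto e^{ns^2/4}$ give $\mathbb Ee^{n\delta^2/4}\le4$. By Markov's inequality, $\delta^2\le\frac4n\log\frac4\eta$ with probability at least $1-\eta$. This event does not depend on $\lambda$. ■

**Proof** [Theorem 2] Write $f_\rho=L_K^rv$ with $\|v\|_\rho\le R$. By (3),

$$\|f^\lambda-f_\rho\|_\rho^2=\sum_j\big(1-\sigma_jg_\lambda(\sigma_j)\big)^2\sigma_j^{2r}\langle v,u_j\rangle_\rho^2\le\gamma_r^2R^2\lambda^{2r}.$$

Hence, by (1), on the event of Theorem 7,

$$\mathcal E(f_{\mathbf z}^\lambda)-\mathcal E(f_\rho)\le\frac{2C^2}{n\lambda^\beta}\log\frac4\eta+2\gamma_r^2R^2\lambda^{2r}.$$

For $\lambda=\lambda_n\le1$, both $1/(n\lambda^\beta)$ and $\lambda^{2r}$ equal $n^{-2r/(2r+\beta)}$. Since $\log(4/\eta)\ge1$, we obtain (6). ■

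**Proof** [Corollary 3] Let $\eta$ be the right hand side of the claimed inequality. If $\eta>1$ there is nothing to prove. Otherwise apply Theorem 2 with this $\eta$. ■

**Remark 8** *Positivity of $K$ served only to bound $|K|$ and to locate the spectra of $A$ and $L_K$. Suppose instead that $K$ is measurable and symmetric with $|K|\le\kappa^2$. Require Definition 1 on $[-\kappa^2,\kappa^2]$, with $|\sigma|^\nu$ in (3), and use $|L_K|^r$ in the definition of $\Omega_{r,R}$. The same proof, with $|\sigma|$ in place of $\sigma$ in the bound on $G$, gives (6) with the same constant.*

### 5.3 The Exponent in the Constant

**Proof** [Proposition 4] Let $X=\{0,1\}$, let $\rho_X$ be uniform and let $y=M=1$ almost surely. For $\kappa\ge1$, let $K(x,t)=\kappa^2$ if $x=t$ and $K(x,t)=0$ otherwise. The RKHS contains every function on $X$, and $L_K=\frac{\kappa^2}2I$. So for each $r>0$ we have $f_\rho=1\in\Omega_{r,R}$ with $R=(2/\kappa^2)^r$.

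Fix $n=1001$, $a=500/1001$ and $b\in(a,1/2)$. Let $h$ be the continuous function that vanishes on $[0,a]$, is affine on $[a,b]$ and equals $1/s$ for $s\ge b$. Then $0\le h\le3$ and $0\le sh(s)\le1$, and $h$ has a finite Lipschitz constant $\Lambda$. Given $r$ and $\kappa$, set

$$c=\kappa^{-2}n^{-\frac1{2r+4}},\qquad g_\lambda(\sigma)=\frac c\lambda\,h\Big(\frac{c\sigma}\lambda\Big).$$

We have $c\le\kappa^{-2}$, and $1-\sigma g_\lambda(\sigma)$ lies in $[0,1]$ and vanishes for $\sigma\ge b\lambda/c$. Thus Definition 1 holds with arbitrary qualification and

$$D=1,\qquad B=3\kappa^{-2},\qquad L=\Lambda\kappa^{-4},\qquad\mu=2,\qquad\gamma_\nu=(b/c)^\nu.$$

In particular $\lambda_n=c\kappa^2$, so $g_{\lambda_n}$ vanishes on $[0,a\kappa^2]$ and $\gamma_rR\lambda_n^r=(2b)^r$.

In every sample, some point $x\in X$ occurs at most $500$ times. Grouping equal inputs makes $A$ block diagonal, and the block belonging to $x$, if present, has its eigenvalues in $[0,a\kappa^2]$. Hence $\alpha_i=0$ whenever $x_i=x$, and $f_{\mathbf z}^{\lambda_n}(x)=0$. The left hand side of (6) is therefore always at least $1/2$.

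With $\eta=1/2$ and $C(p)$ in place of $C$, the right hand side of (6) is

$$\log8\,\Big(64\big(\sqrt3+\Lambda\kappa^{p-3}\big)^2n^{-\frac r{r+2}}+2(2b)^{2r}\Big).$$

As $r,\kappa\to\infty$ this tends to $192\log8/1001<0.4$. So for large $r$ and $\kappa$ the bound fails with probability one. ■

## 6. Conclusions

The finite sample bound for Lipschitz spectral filters follows from one computation of Fourier coefficients and one scalar exponential moment. The parameter choice, the rate and the dependence on the confidence level are those of De Vito et al. (2006). The constant is smaller than theirs once the necessary correction of the exponent of $\kappa$ is made.

We have not treated the auxiliary estimates in the RKHS norm that accompany their theorem. Since Lemma 6 uses only the supremum and the global Lipschitz constant of the filter, it also does not give the optimal rates found in later work. We leave open whether a comparably elementary argument can reach those rates.

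## References

F. Bauer, S. Pereverzev, and L. Rosasco. On regularization algorithms in learning theory. *Journal of Complexity*, 23(1):52–72, 2007.

M. S. Birman and M. Solomyak. Double operator integrals in a Hilbert space. *Integral Equations and Operator Theory*, 47:131–168, 2003.

G. Blanchard and N. Mücke. Optimal rates for regularization of statistical inverse learning problems. *Foundations of Computational Mathematics*, 18(4):971–1013, 2018.

E. De Vito, L. Rosasco, and A. Toigo. Learning sets with separating kernels. *Applied and Computational Harmonic Analysis*, 37(2):185–217, 2014. arXiv:1204.3573.

E. De Vito, L. Rosasco, and A. Verri. Spectral methods for regularization in learning theory. Technical Report DISI-TR-05-18, Università di Genova, January 2006.

H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, Dordrecht, 1996.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

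T. Kato. Continuity of the map $S\to|S|$ for linear operators. *Proceedings of the Japan Academy*, 49:157–160, 1973.

F. Kittaneh. On Lipschitz functions of normal operators. *Proceedings of the American Mathematical Society*, 94:416–418, 1985.

V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli*, 6(1):113–167, 2000.

R. Levie, W. Huang, L. Bucci, M. Bronstein, and G. Kutyniok. Transferability of spectral graph convolutional neural networks. *Journal of Machine Learning Research*, 22, 2021. arXiv:1907.12972.

J. Lin, A. Rudi, L. Rosasco, and V. Cevher. Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces. *Applied and Computational Harmonic Analysis*, 48(3):868–890, 2020. arXiv:1801.06720.

L. Lo Gerfo, L. Rosasco, F. Odone, E. De Vito, and A. Verri. Spectral algorithms for supervised learning. *Neural Computation*, 20(7):1873–1897, 2008.

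J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 360:1055–1063, 2022. arXiv:2203.08564.

I. F. Pinelis and A. I. Sakhanenko. Remarks on inequalities for probabilities of large deviations. *Theory of Probability and its Applications*, 30(1):143–148, 1985.

M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.
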